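# DETECTING AN ALMOST LINEAR NUMBER OF HIDDEN CLIQUES FROM SPARSE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which hidden cliques appear in the Bethe–Hessian spectrum of a noisy graph when the cliques are numerous and unequal. For $N$ nodes with edge probabilities at most $e^{-(\log\log N)^3}$, we show that the negative eigenvalues of this matrix count the eigenvalues of the mean matrix above the Kesten–Stigum threshold, and that the corresponding eigenvectors are correlated. Degrees may be bounded or growing, and nothing is assumed about the rank or the eigenvalue gaps of the mean matrix. At bounded degree, earlier sharp spectral theorems allow $N^{o(1)}$ cliques. Ours allows $N^{1/2-\varepsilon}$ cliques on the raw graph and $N^{1-o(1)}$ after a local pruning step, without which false outliers can appear beyond $\sqrt N$ cliques. As an application we count and partition heterogeneous cliques without knowing any model parameter.

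*Index Terms*— Community detection, Bethe Hessian, non-backtracking matrix, random matrix

## 1. INTRODUCTION

We study a network whose nodes belong to hidden cliques (communities) of unknown number, size and strength. The only observation is one random graph, in which an edge is more likely inside a clique than between two. Large networks often have very many small groups while each node has few contacts. The signal then has large rank, and the degrees do not concentrate.

Nadakuditi and Newman [14] found the spectral detectability threshold for equal cliques. Liu and Liu [13, Theorem 3] proposed a condition for $k$ heterogeneous cliques, based on a harmonic mean of their strengths, and used it to select $k$. Rigorous results at bounded degree use the non-backtracking matrix or the Bethe Hessian [16]. For fixed $k$, Bordenave, Lelarge and Massoulié [6] proved that the non-backtracking outliers approximate those eigenvalues $\mu_i$ of the mean matrix $W$ that satisfy the Kesten–Stigum condition $\mu_i^2>\mu_1$. Stephan and Zhu [18] analyzed the Bethe Hessian with up to polylogarithmically many cliques. Dong and McKenzie [9, 10] reached every degree above one for models with fixed parameters.

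Two works are closest to ours. Stephan and Massoulié [17] treat a general $W$. They obtain the sharp threshold when $W$ has rank $N^{o(1)}$, its eigenvectors are delocalized, and $\log^2(N\max W_{xy})=o(\log N)$. For equal cliques of bounded degree this means $k\le e^{o(\sqrt{\log N})}$. Chin, Mossel, Sohn and Wein [8] recover $k\ll N/\log^3N$ cliques above the Kesten–Stigum threshold by counting walks. Their cliques are statistically identical, and their theorem does not describe the spectrum.

This leaves two questions: 1) What is the spectral detectability condition for polynomially many, or almost linearly many, heterogeneous cliques? 2) Can such cliques be counted and partitioned down to that condition with no prior information?

Theorem 6 answers the first question, for mean matrices of any rank. Its main new case is that of bounded or slowly growing degree. At large degree, related transitions with growing rank are known from free probability [2], and we use those tools there. Corollary 7 answers the second question. Our condition agrees with that of [13] for two equal cliques and corrects it for three or more.

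Section 2 sets up the model. Section 3 proves the main results, Section 4 tests them on examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

Let $W$ be a symmetric $N\times N$ matrix with entries in $[0,1]$ and eigenvalues $\mu_1\ge\dots\ge\mu_N$. The observed graph $G$ contains each pair $e=\{x,y\}$ independently with probability $W_e=W_{xy}$. Its adjacency matrix is $A$ and its maximum degree is $\Delta$. Put $d=\|W\mathbf 1\|_\infty$ and $n_W(r)=\#\{i:\mu_i>r\}$.

In the model of [13] the nodes are split into cliques $c_1,\dots,c_k$ of sizes $N_a$, and

$$W_{xy}=\begin{cases}w_a^{in},&x,y\in c_a,\\ (w_a^{out}+w_b^{out})/2,&x\in c_a,\ y\in c_b,\ a\ne b,\end{cases}\tag{1}$$

with $w_a^{in}>w_a^{out}\ge0$. We call $g_a=N_a(w_a^{in}-w_a^{out})$ the *strength* of clique $a$.

**Proposition 1.** *The matrix (1) has rank at most $k$. For $r>0$ and $j\ge0$,*

$$\big|n_W(r)-\#\{a:g_a>r\}\big|\le1,\qquad \|W^j\mathbf 1\|_\infty\le(1+2jd/\mu_1)\,\mu_1^j .$$

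*If the out-weights are all equal, then $n_W(r)\ge\#\{a:g_a>r\}$.*

*Proof.* Let $f_a=\mathbf 1_{c_a}/\sqrt{N_a}$, and let $\mathbf w$ equal $w_a^{out}$ on $c_a$. Then $W=W_1+W_2$, where $W_1=\sum_ag_af_af_a^T$ and $W_2=(\mathbf 1\mathbf w^T+\mathbf w\mathbf 1^T)/2$. Both ranges lie in the span of the $f_a$. The matrix $W_2$ has at most one eigenvalue of each sign, and it is positive semidefinite for equal out-weights. Interlacing gives the counting statements.

The row sums of $W_1$ are $g_a\le f_a^TWf_a\le\mu_1$. Since $d\ge Nw_a^{out}/2$, the entries of $W_2$ are at most $2d/N$. Hence $\|W_2W^n\mathbf 1\|_\infty\le(2d/N)\mathbf 1^TW^n\mathbf 1\le2d\mu_1^n$. Now use $W^j=W_1^j+\sum_{i<j}W_1^iW_2W^{j-1-i}$. □

Throughout, set

$$L=\log N,\quad p=e^{-(\log L)^3},\quad \ell=\lceil(\log L)^{3/2}\rceil,\quad h=3\ell,\quad\lambda=L^\ell .$$

For all fixed $C,c>0$,

$$\lambda^Cp^c\to0,\qquad L^C(1+c)^{-\ell}\to0.\tag{2}$$

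The spectral analysis does not use the form (1). It needs only the following, for a constant $K$ and a number $\rho\in[1,d]$ that may depend on $N$:

$$\max_{x,y}W_{xy}\le p,\qquad \|W^j\mathbf 1\|_\infty\le K\rho^j\quad(j\ge0).\tag{3}$$

Every $W$ with $d\ge1$ satisfies the second condition with $\rho=d$ and $K=1$. For the model (1) with $\mu_1\geq1$ and $d=O(\mu_1)$, Proposition 1 allows $\rho=\min(d,(1+\eta)\mu_1)$ for any fixed $\eta>0$.

Adapting a term from [12, 6], we call a graph a *tangle* if it is connected, has minimum degree at least two, has at most $h$ edges, and has more edges than vertices. *Pruning* deletes, simultaneously, all edges that lie in a tangle. Let $G'$ be the pruned graph if $\Delta\le L^7$, and let $G'=G$ otherwise. Pruning takes time $N\lambda^{O(1)}=N^{1+o(1)}$ by local search. With $A'$ and $D'$ the adjacency and degree matrices of $G'$, the Bethe Hessian is

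$$H(t)=I-tA'+t^2(D'-I).$$

Let $\nu(t)$ be its number of negative eigenvalues, and let $\hat\Pi_t$ project onto their eigenvectors.

Fix $\delta>0$. Put $t_0=1/((1+\delta)\sqrt\rho)$ and, for real $|t|\le t_0$,

$$\Lambda(t)=\sum_{j\ge0}t^{2j}\|W^j\mathbf 1\|_\infty\le\frac K{1-t^2\rho}.$$

"Whp" means with probability tending to one. Implied constants may depend on $K$ and $\delta$. For a connected graph $\Gamma$ on some of the nodes, write $W(\Gamma)=\prod_{e\in\Gamma}W_e$, and let $\chi(\Gamma)=|E(\Gamma)|-|V(\Gamma)|+1$ be its number of independent cycles.

## 3. SPECTRAL ANALYSIS OVER MANY HETEROGENEOUS CLIQUES

### 3.1. Spectral analysis

The proofs in [6, 17] construct one approximate eigenvector for each outlier, with errors that grow with the rank. We instead remove the signal from $H(t)$ and show that the inverse of the remainder, compressed to the whole signal space, is close to the identity in operator norm.

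In Lemmas 2–4 we assume (3) and $\rho\le L^8$, and $G'$ is always the pruned graph. The first lemma controls the dependence that pruning creates.

**Lemma 2.** *Let $\Gamma$ be a fixed connected graph with at most $L^2$ edges, and let $u\le|E(\Gamma)|$. The event that at least $u$ edges of $\Gamma$ lie in tangles of $\Gamma\cup G$ depends only on pairs outside $\Gamma$. Its probability is at most $(\lambda^{O(1)}p)^b$, where $b=(\lceil u/h\rceil-\chi(\Gamma))_+$.*

*Proof.* The first claim is clear. On the event, choose $\lceil u/h\rceil$ tangles in turn, each containing an edge of $\Gamma$ missed by the earlier ones. Each raises $|E|-|V|$ of their union by at least one. For a tangle disjoint from the earlier ones this is the definition. Otherwise every new vertex meets at least two new edges, and some new edge meets an old vertex. Adding these tangles to $\Gamma$ therefore gives a connected graph with $\chi\ge\lceil u/h\rceil$.

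Since tangles are connected and have no leaves, this graph is built from $\Gamma$ by adding *ears*. An ear starts at a present vertex, follows at most $h$ new edges of $G$ through new vertices, and stops when it reaches a present vertex or one of its own. Each ear raises $\chi$ by one, so there are at least $b$ ears.

While the first $b$ ears are added, there are $O(L^2)$ vertices. We bound the weight of the last edge of an ear by $p$. The possible next ears then have total weight $O(L^4)hd^hp=\lambda^{O(1)}p$. The ears are edge-disjoint, so a union bound finishes the proof. □

Let $R_{xy}=A'_{xy}-W_{xy}$ for $x\ne y$, and $R_{xx}=0$. A walk $x_0,\dots,x_j$ in the complete graph is *non-backtracking* if $x_{s+2}\ne x_s$ for all $s$. Let $R^{(j)}_{xy}$ be the sum of $\prod_sR_{x_sx_{s+1}}$ over such walks from $x$ to $y$, with $R^{(0)}=I$. These matrices are symmetric. We bound them by the trace method, which was applied to centered non-backtracking walks in [5, 6, 11].

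**Lemma 3.** *Whp, $\|R^{(j)}\|\le L^{O(1)}\rho^{j/2}$ for all $j\le\ell$.*

*Proof.* Let $j\geq1$ and $m=\lceil L\rceil$. Then $\operatorname{Tr}(R^{(j)})^{2m}$ is a sum over closed chains $\gamma$ of $2m$ non-backtracking walks of length $j$. Let $\Gamma$ be the graph traced by $\gamma$, let $m_e$ count the traversals of $e$, and let $u$ count the *single* edges, those with $m_e=1$. The chain contributes $w(\gamma)=\prod_{e\in\Gamma}R_e^{m_e}$.

*One chain.* Condition on the pairs outside $\Gamma$. Suppose some single edge $e$ lies in no tangle of $\Gamma\cup G$. Then $A'_e=A_e$, and no other entry of $A'$ depends on $A_e$. So $w(\gamma)$ has conditional mean zero.

Otherwise we use the fact that $G'$ contains no tangle, which gives

$$|w(\gamma)|\le\sum_Z\mathbb 1[\Gamma\setminus Z\subseteq G]\prod_{e\in Z}W_e^{m_e}.$$

Here $Z$ ranges over the subsets of $E(\Gamma)$ for which $\Gamma\setminus Z$ contains no tangle. Put $f=\sum_{e\in Z}(m_e-1)$, $\chi=\chi(\Gamma)$ and $b=(\lceil u/h\rceil-\chi)_+$. By Lemma 2,

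$$|\mathbb E\,w(\gamma)|\le(\lambda^{O(1)}p)^b\,W(\Gamma)\sum_Zp^{f}.\tag{4}$$

*Counting shapes.* We count pairs $(\gamma,Z)$ with given $\chi,u,f$, up to relabeling of the nodes. Every leaf of $\Gamma$ is one of the $2m$ junctions of the chain. A spanning tree therefore has at most $2m+2\chi$ leaves, and is built from one vertex by attaching at most that many paths. Specifying these paths and the $\chi$ other edges gives $L^{O(m+\chi)}$ choices of $\Gamma$.

At most $u+2f$ steps use $Z$. Record their times and endpoints, together with the junctions. This takes $L^{O(m+u+f)}$ choices and determines $Z$. What remains consists of at most $2m+u+2f$ non-backtracking walks in $\Gamma\setminus Z$, each with known endpoints and known length at most $\ell$.

Each such walk has at most two possibilities. Indeed, the union of three candidates is connected and has at most $h$ edges. It has at most one cycle, since otherwise stripping its leaves would leave a tangle. Its universal cover is thus a finite tree, or a line with finite trees attached. There, at most two lifts of the endpoint lie at a given distance from the start.

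Altogether there are $L^{O(m+\chi+u+f)}$ shapes.

*Summation.* For a fixed shape, bound the weight of each non-tree edge by $p$, and sum out the paths of the tree in reverse order using (3). As $|E(\Gamma)|\le mj+u/2$,

$$\sum_{\text{labelings}}W(\Gamma)\le Np^{\chi}K^{2m+2\chi}\rho^{mj+u/2}.$$

We have $u\le h(\chi+b)$, so $L^{O(u)}\rho^{u/2}\le\lambda^{O(\chi+b)}$. With (4), (2) and $N\le e^m$ we obtain

$$\mathbb E\operatorname{Tr}(R^{(j)})^{2m}\le L^{O(m)}\rho^{mj}\sum_{\chi,u,f\le2mj}(\lambda^{O(1)}p)^{\chi+f+b}\le L^{O(m)}\rho^{mj}.$$

Markov's inequality and a union bound over $j$ complete the proof. □

The next lemma shows that these walk matrices are nearly deterministic on the signal space. Put $Y_{ij}=(R^{(i)}R^{(j)}+R^{(j)}R^{(i)})/2$.

**Lemma 4.** *There are deterministic diagonal matrices $\Sigma_j$, with $\Sigma_0=I$ and $0\preceq\Sigma_j\preceq\|W^j\mathbf 1\|_\infty I$, such that whp*

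$$\big\|W(Y_{ij}-\mathbb 1[i=j]\,\Sigma_j)W\big\|\le\lambda^{O(1)}\sqrt p\qquad(0\le i,j\le\ell).$$

*Proof. The mean.* A row of $R^{(i)}R^{(j)}$ is a sum over walks with a fixed start, each made of two non-backtracking pieces. There are at most $(2\ell+1)^{2\ell}$ shapes. For a shape with graph $\Gamma$, the sum of $W(\Gamma)$ over labelings is at most $d^{2\ell}p^{\chi(\Gamma)}$. The absolute weight of a walk is at most $\prod_{e\in\Gamma}(A_e+W_e)$, whose mean is at most $4^\ell W(\Gamma)$. So walks with $\chi\ge1$ contribute $\lambda^{O(1)}p$ to each absolute row sum of the mean.

For trees, Lemma 2 with $u=1$ shows that replacing $A'$ by $A$ causes an error of the same order. After this replacement the mean vanishes if there is a single edge. In a tree without single edges, the second piece retraces the first. Therefore $\|\mathbb EY_{ij}-\mathbb 1[i=j]\Sigma_j\|\le\lambda^{O(1)}p$, where $(\Sigma_j)_{xx}$ is the sum of $\prod_eW_e(1-W_e)$ over paths of length $j$ from $x$.

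*The fluctuation.* We use the matrix Efron–Stein inequality [15, Theorem 4.2]. Let $X$ be a bounded symmetric matrix function of independent variables. Let $X^{(e)}$ be its value after variable $e$ is resampled, and let $V=\frac12\sum_e\mathbb E'(X-X^{(e)})^2$, where $\mathbb E'$ averages over the resampling. Then for integers $m\ge1$,

$$\mathbb E\operatorname{Tr}(X-\mathbb EX)^{2m}\le(4m-2)^m\,\mathbb E\operatorname{Tr}V^m.\tag{5}$$

Take $X=WY_{ij}W$, and put $\mathcal A=I+A+W$ and $\kappa=\Delta+d+2$. Resampling $e=\{x,y\}$ flips it with probability $\pi_e\le A_e+W_e$. A flip changes $A'$ only on $e$ and on tangles of $G\cup e$ through $e$. All their vertices lie in the set $S$ of nodes within distance $h$ of $\{x,y\}$ in $G$. Entrywise, $\mathbf 1_S\le\mathcal A^h(\mathbf e_x+\mathbf e_y)$.

Cut each affected walk at its first and last visits to $S$. The two outer parts avoid $e$, so their total weights are bounded by entries of $\mathcal A^{2\ell}\mathbf 1_S$. The middle parts with given endpoints have total weight at most $\kappa^{2\ell}$. Hence the flip changes $X$ entrywise by at most

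$$2\kappa^{2\ell}v_ev_e^T,\qquad v_e=W\mathcal A^{5\ell}(\mathbf e_x+\mathbf e_y).$$

These vectors satisfy

$$\|v_e\|_\infty\le2p\kappa^{5\ell},\qquad\|v_e\|_1\le2\kappa^{5\ell+1},\qquad\Big\|\sum_e\pi_ev_e\Big\|_\infty\le\kappa^{5\ell+2}.$$

Entrywise, $|V|\le2\kappa^{4\ell}\sum_e\pi_e\|v_e\|_2^2\,v_ev_e^T$. Taking row sums gives $\|V\|\le p\,\kappa^{O(\ell)}$.

A sum of independent Bernoulli variables with mean at most $d$ has $n$-th moment at most $(d+n)^n$. So $\mathbb E\kappa^n\le N(2d+2+n)^n$. For $m=\lceil L\rceil$, the right side of (5) is therefore at most $(\lambda^{O(1)}p)^m$. Apply Markov's inequality and a union bound over $i,j$. □

We now allow all values of $\rho$, with $G'$ as in Section 2. Let the columns of $U$ be orthonormal eigenvectors of $W$ for the eigenvalues with $|\mu_i|\ge p^{1/8}\sqrt\rho$. Define

$$\Pi=UU^T,\qquad\Theta=U^TWU,\qquad M(t)=\frac{H(t)}{1-t^2}+tU\Theta U^T,\qquad Q(t)=U^TM(t)^{-1}U .$$

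**Lemma 5.** *Assume (3). Whp, uniformly over real $|t|\le t_0$,*

$$M(t)\succ0,\qquad\|Q(t)-I\|=o(1),\qquad\|M(t)^{-1}U\|^2\le\Lambda(t)+o(1).$$

*If $\rho\le L^6$, then invertibility of $M(t)$ and the second estimate also hold for complex $|t|\le t_0$.*

*Proof.* By Chernoff's bound, whp $G$ is pruned if $\rho\le L^6$ and is not pruned if $\rho\ge L^8$. It thus suffices to treat two overlapping cases.

*Case 1: $\rho\le L^8$, with pruning.* We use the power-series form of the weighted Ihara–Bass identity (see [19]). Let $M_0=I$. For odd $a$, let $M_a$ have entries $(R_{xy})^a$. For even $a\ge2$, let $M_a$ be diagonal with entries $\sum_y(R_{xy})^a$.

Let $\tau_j(x,y)$ be the part of row $x$ of $R^{(j)}$ that comes from walks whose first step goes to $y$, with $\tau_0=0$. Then $\tau_j(x,y)=R_{xy}\big(R^{(j-1)}_{y,\cdot}-\tau_{j-1}(y,x)\big)$. Iterating this relation and summing over $y$ gives

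$$\sum_{a=0}^j(-1)^aM_aR^{(j-a)}=0\qquad(j\ge1).\tag{6}$$

For complex $|t|\le t_0$, put $\tilde M=\sum_{a\ge0}(-t)^aM_a$ and $F=\sum_{j\le\ell}t^jR^{(j)}$. Whp $\|M_a\|\le\Delta+d=L^{O(1)}$ for all $a$. By (6) and Lemma 3,

$$\|F\|\le L^{O(1)},\qquad\|\tilde MF-I\|\le L^{O(1)}\sum_{n>\ell}(n+1)(1+\delta)^{-n}.$$

For $a\ge2$ we have $|R_e^a-A'_e|\le p(aA'_e+W_e)$. Summing the geometric series gives, in operator norm,

$$\tilde M=I-\frac{t}{1-t^2}A'+\frac{t^2}{1-t^2}D'+tW+O(pL^{O(1)})=M+O(p^{1/8}).$$

By (2), $\|MF-I\|$ is smaller than every fixed power of $1/L$. Hence $M$ is invertible and $\|M^{-1}-F\|=o(1)$. Since $M(0)=I$, continuity gives $M(t)\succ0$ for real $t$, as in [5, 11].

Every matrix $X$ satisfies $\|U^TXU\|\le p^{-1/4}\|WXW\|$. Lemma 4 and (2) therefore give

$$U^TFU=I+o(1),\qquad U^TF^2U=\sum_{j\le\ell}t^{2j}U^T\Sigma_jU+o(1).$$

These imply the other two estimates.

*Case 2: $\rho\ge L^6$, without pruning.* For $e=\{x,y\}$ let $E_e=\mathbf e_x\mathbf e_y^T+\mathbf e_y\mathbf e_x^T$. We use the following case of the sharp concentration theorem in [7, Section 2.3.2].

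Let $X=X_0+\sum_e\xi_eE_e$, where $X_0$ is deterministic and symmetric, and the $\xi_e$ are independent and centered with $|\xi_e|\le r$. Put $\sigma^2=\|\mathbb E(X-X_0)^2\|$ and $v^2=2\max_e\operatorname{Var}\xi_e$. With probability at least $1-2Ne^{-s}$, every eigenvalue of $X$ is within

$$O\big(\sqrt{v\sigma}\,L^{3/4}+v\sqrt s+r^{1/3}\sigma^{2/3}s^{2/3}+rs\big)\tag{7}$$

of the spectrum of $X_0\otimes1+\sum_e(\operatorname{Var}\xi_e)^{1/2}E_e\otimes(l_e+l_e^*)$. Here we have realized the free semicircular variables by the creation operators $l_e$ on full Fock space, which satisfy $l_e^*l_{e'}=\mathbb 1[e=e']$. We omit "$\otimes1$" below.

Let $T=\sum_e\sqrt{W_e(1-W_e)}\,E_e\otimes l_e$. For a symmetric matrix $Y$,

$$T^*YT=\sum_eW_e(1-W_e)E_eYE_e,\qquad\|T^*YT\|\le2d\max_{x,y}|Y_{xy}|.\tag{8}$$

By induction, $S_j=(T^*)^jT^j$ is a diagonal matrix with $\|S_j\|\le\|W^j\mathbf 1\|_\infty$. So $P=(I-tT)^{-1}=\sum_jt^jT^j$ has norm $O(1)$.

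By Bernstein's inequality, whp $\|D'-S_1\|=o(\rho)$. It follows that $t^2\|H(t)\|=O(\rho^{-1/2})$ and

$$M=I-t(A-\mathbb EA)+t^2S_1+o(1).$$

The free model of the main term factorizes as

$$M_*=I-t(T+T^*)+t^2S_1=(I-tT)^*(I-tT).$$

Thus $M_*^{-1}=PP^*$, and $M_*\succeq cI$ for a constant $c>0$. In (7) we have $\sigma=O(1)$, $v\le\sqrt{2p}$ and $r\le L^{-3}$. Take $s=6L$ and a grid of mesh $N^{-2}$ in $(t\sqrt\rho,\beta)$. We get, whp and uniformly in $|t|\le t_0$ and $\beta\in[0,2]$,

$$\operatorname{sp}(M-\beta\Pi)\subseteq\operatorname{sp}(M_*-\beta\Pi)+[-o(1),o(1)].\tag{9}$$

Taking $\beta=0$ gives $M\succ0$.

Since $\Pi\preceq W^2/(p^{1/4}\rho)$, all entries of $\Pi$ are at most $Kp^{3/4}$ in absolute value. By (8), $\|t\,\Pi ST\|=O(p^{3/8})\|S\|$ for every real diagonal $S$. Apply this with $S=I$, and with $S=S_i$ to the terms $(T^*)^iT^j=S_iT^{j-i}$ for $i<j$ and to their adjoints. This gives

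$$\Pi P=\Pi+o(1),\qquad\Pi P^*P\Pi=\sum_jt^{2j}\Pi S_j\Pi+o(1).$$

Consequently $\Pi M_*^{-1}\Pi=\Pi+o(1)$ and $\|\Pi M_*^{-2}\Pi\|\le\Lambda+o(1)$.

Fix a small $\eta>0$. As $P^*(M_*-\beta\Pi)P=I-\beta\Pi+o(1)$, the operator $M_*-\beta\Pi$ has an inverse of norm $O(1/\eta)$ for $\beta=1\pm\eta$. By (9), $M-\beta\Pi$ is then invertible for every $|t|\le t_0$. So $Q(t)$ never has the eigenvalue $1/(1\pm\eta)$. Since $Q(0)=I$, continuity gives $\|Q(t)-I\|=O(\eta)$. This proves the second estimate.

For the third, expand the resolvent of $M_*$ to get

$$\|\Pi(M_*-\eta)^{-1}\Pi\|\le1+\eta\Lambda+C\eta^2=:1/\beta .$$

Equivalently, $M_*-\beta\Pi\succeq\eta I$. By (9), $M-\beta\Pi\succ\eta'I$ with $\eta'=\eta-\eta^2$. Hence

$$Q+\eta'U^TM^{-2}U\preceq U^T(M-\eta')^{-1}U\preceq\beta^{-1}I .$$

So $\|M^{-1}U\|^2\le\Lambda+O(\eta)$, and $\eta$ was arbitrary. □

We can now state the detectability result. Let $B$ be the non-backtracking matrix of $G'$. It is indexed by directed edges, with $B_{(x,y),(y,z)}=1$ for $z\ne x$ and all other entries zero.

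**Theorem 6.** *Assume (3), and fix $\delta>0$ and $\varepsilon\in(0,1/2)$. Whp the following hold simultaneously for all real $t$ with $|t|\le1/((1+\delta)\sqrt\rho)$.*

*(a) The number of negative eigenvalues of $H(t)$ satisfies*

$$\#\{i:t\mu_i>1+\varepsilon\}\le\nu(t)\le\#\{i:t\mu_i>1-\varepsilon\}.$$

*(b) Every unit vector $\varphi$ with $W\varphi=\mu\varphi$ and $t\mu\ge1+\varepsilon$ satisfies*

$$\|\hat\Pi_t\varphi\|^2\ge\frac{1-\varepsilon}{\Lambda(t)}\ge(1-\varepsilon)\frac{1-t^2\rho}K .$$

*(c) If $\rho\le L^6$, every eigenvalue $z$ of $B$ with $|z|\ge(1+\delta)\sqrt\rho$ is real. Exactly $\nu(t)$ of these, counted with algebraic multiplicity, satisfy $tz>1$.*

*(d) If $\max W_{xy}\le N^{-1/2-\varepsilon}$, then $G'=G$, so (a)–(c) hold for the observed graph itself.*

*Proof.* Write $\bar H=H/(1-t^2)=M-tU\Theta U^T$ and $J=Q^{-1}$. By Lemma 5, $J=I+o(1)$.

(a) Every vector has a unique expression $y=M^{-1}UJa+w$ with $U^Tw=0$. In these coordinates,

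$$y^T\bar Hy=a^T(J-t\Theta)a+w^TMw .$$

Since $M\succ0$, $\nu(t)$ is the number of negative eigenvalues of $J-t\Theta$. Weyl's inequality gives (a), because the eigenvalues omitted from $\Theta$ have $|t\mu_i|\le p^{1/8}$.

(b) Write $\varphi=Ua$ and take $y=M^{-1}UJa$. Then

$$\varphi^Ty=1,\qquad\|y\|^2\le\Lambda+o(1),\qquad\bar Hy=U(J-t\Theta)a=-(t\mu-1)(\varphi+o(1)).$$

Also $y^T\bar Hy\ge y^T\hat\Pi_t\bar Hy\ge-\|y\|\,\|\hat\Pi_t\bar Hy\|$. Dividing by $t\mu-1$ gives $1-o(1)\le\|y\|\,(\|\hat\Pi_t\varphi\|+o(1))$, which proves (b).

(c) The Ihara–Bass formula [4] states that $\det(I-tB)=(1-t^2)^{|E(G')|-N}\det H(t)$. Moreover $\det\bar H=\det M\,\det Q\,\det(J-t\Theta)$. So the eigenvalues in question are, with multiplicity, the zeros of $\det\Phi$, where $\Phi(z)=zJ(1/z)-\Theta$.

Apply Lemma 5 with $\delta/2$ in place of $\delta$. By Cauchy's estimates, $J(t)=I+\sum_{n\ge1}J_nt^n$ with real symmetric $J_n$ and $\sum_nn\|J_n\|t_0^n=o(1)$. We also have $|\operatorname{Im}z^{1-n}|\le(n-1)|z|^{-n}|\operatorname{Im}z|$. For $|z|\ge1/t_0$ and complex unit vectors $a$, it follows that

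$$\operatorname{Im}\big(a^*\Phi(z)a\big)=(1+o(1))\operatorname{Im}z,\qquad\Phi'(z)=I+o(1).$$

The first relation excludes non-real zeros. By the second, each ordered eigenvalue of $\Phi(z)$ increases strictly to infinity on $[1/t_0,\infty)$. Taking a Schur complement on the kernel shows that the order of a zero is $\dim\ker\Phi(z)$. For $t>0$, the number of zeros above $1/t$ is thus the number of negative eigenvalues of $\Phi(1/t)=(J-t\Theta)/t$, which is $\nu(t)$. The case $t<0$ is symmetric.

(d) We may assume $\rho\le L^8$. There are $\lambda^{O(1)}$ shapes of tangles, each with $\chi\ge2$. The expected number of tangles in $G$ is therefore at most $N\lambda^{O(1)}d^h(\max W_{xy})^2=o(1)$. □

At bounded degree, condition (3) admits order $Ne^{-(\log\log N)^3}$ cliques, and part (d) admits order $N^{1/2-\varepsilon}$. The count in (a) has no additive error. When no $t\mu_i$ lies within $\varepsilon$ of one, it is exact even if there are $N^{1-o(1)}$ outliers.

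### 3.2. Clique identification

The following procedure takes only the graph and a margin $\delta>0$. Its last step uses random pivots, a device familiar from correlation clustering [1].

1. Let $\hat\mu$ be the largest $r\in\{(1+1/L)^n:n\ge0\}$ with $r\le N$ and $\nu(1/r)\ge1$. Set $\hat\mu=1$ if there is none.
2. Put $\hat t=1/((1+\delta)\sqrt{\hat\mu})$, $\hat k=\nu(\hat t)$ and $\hat\Pi=\hat\Pi_{\hat t}$.
3. Draw $\hat k$ independent uniform nodes as pivots. Assign each node $y$ to a pivot $x$ that maximizes $s(x,y)=\hat\Pi_{xy}/\hat\Pi_{xx}^{1/2}$, with $0/0=0$.

**Corollary 7.** *Let $W$ have the form (1), with $\max W_{xy}\le p$, $\liminf\mu_1>1$ and $d=O(\mu_1)$. Put $r_-=\sqrt{\mu_1}$ and $r_+=(1+2\delta)\sqrt{\mu_1}$. Whp*

$$\#\{a:g_a>r_+\}-1\le n_W(r_+)\le\hat k\le n_W(r_-)\le\#\{a:g_a>r_-\}+1.\tag{10}$$

*In particular, whp $\hat k=k$ if $\mu_k>r_+$. For equal out-weights it suffices that $\min_ag_a>r_+$.*

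*Suppose also that $k\to\infty$, that all $N_a$ are within a constant factor of $N/k$, and that a fixed positive fraction of the cliques have $g_a>r_+$. Then whp step 3 classifies $\Omega(N)$ nodes correctly, under a one-to-one matching of groups to cliques.*

*Proof.* Apply Theorem 6 with $\rho=\min(d,(1+\eta)\mu_1)$ and with a small $\eta>0$ in place of both $\delta$ and $\varepsilon$. Since $\liminf\mu_1>1$, the permitted range of $t$ contains $[0,(1+2\eta)/\mu_1]$. Part (a) gives $\hat\mu=(1+O(\eta))\mu_1$. So $\hat t$ lies in the permitted range too, and (a) with Proposition 1 gives (10). As $W$ has rank at most $k$, we have $\hat k\le k$, and the statements on $\hat k=k$ follow.

For the partition, condition on the graph and put $n=N/\hat k$. We have $\hat k\to\infty$ and $N_a\le C_0n$ for a constant $C_0$. By (b), there are $\Omega(k)$ orthonormal vectors $\varphi$ in the span of the $f_a$ with $\|\hat\Pi\varphi\|^2=\Omega(1)$. Hence $\sum_a\|\hat\Pi f_a\|^2=\Omega(k)$. Writing $x\sim y$ for nodes of the same clique, we get $\sum_{x\sim y}\hat\Pi_{xy}\ge cN$ for a constant $c>0$.

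Put $\theta=c/(2C_0)$, and say that $x$ *leads* $y$ if $s(x,y)\ge\theta/\sqrt n$. Since $\sum_ys(x,y)^2\le1$, a node leads at most $n/\theta^2$ nodes. Let $q_x$ count the nodes that $x$ leads in its own clique. Cauchy–Schwarz and $\operatorname{Tr}\hat\Pi=\hat k$ give

$$cN\le\sum_x\hat\Pi_{xx}^{1/2}\big(\theta C_0\sqrt n+\sqrt{q_x}\big)\le\frac{cN}2+\Big(\hat k\sum_xq_x\Big)^{1/2}.$$

So there are at least $c^2Nn/4$ pairs $x\sim y$ in which $x$ leads $y$. At most $N/(C\theta^2)$ nodes $y$ have more than $Cn$ leaders. For a large constant $C$, they account for at most half of these pairs.

Call $y$ *secured* if exactly one pivot falls in the union of its clique and its set of leaders, and that pivot lies in both. A secured node is assigned to the only pivot in its clique. If $y$ has at most $Cn$ leaders, of which $q'_y$ are in its clique, it is secured with probability at least

$$\frac{\hat kq'_y}N\Big(1-\frac{C+C_0}{\hat k}\Big)^{\hat k}=\Omega(q'_y/n).$$

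The expected number of secured nodes is thus $\Omega(N)$. Changing one pivot changes this number by $O(n)$. By the bounded differences inequality, it is $\Omega(N)$ with probability $1-e^{-\Omega(\hat k)}$. □

Up to the arbitrarily small margin, the procedure reports more than one clique exactly when $\mu_2>\sqrt{\mu_1}$. The number it reports is, within one, the number of cliques that satisfy

$$N_a(w_a^{in}-w_a^{out})>\sqrt{\mu_1}.\tag{11}$$

## 4. EXAMPLES

### 4.1. Validation

Take $k$ equal cliques of size $n_0=N/k$ and strength $g$, with equal out-weights. Then $\mu_1=d$ and $\mu_2=\dots=\mu_k=g$, and we may take $\rho=d$ and $K=1$. Condition (11) becomes $g^2>d$, the threshold of [14]. As $t$ approaches $1/g$, the bound in Theorem 6(b) approaches the familiar overlap $1-d/g^2$.

Two examples with fixed $0<g<d$ show the role of our hypotheses.

*Pruning is needed beyond $\sqrt N$ cliques.* Let $1<d<1.4$ and $k^2/N\to\infty$, with (3) in force. In a given clique, count the copies of two triangles sharing one vertex. The first and second moments of this count are both of order $1/n_0$, so a copy is present with probability $\Omega(1/n_0)$. The cliques are independent and $k/n_0\to\infty$, so whp $G$ contains a copy.

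A non-backtracking walk on this subgraph has three choices every three steps. The non-backtracking matrix of $G$ therefore has an eigenvalue at least $3^{1/3}>1.44$, whereas $\|W\|<1.4$. Thus the exponent $1/2$ cannot be improved for the unpruned matrix.

*Logarithmic cliques are too small.* Let $g^2>d$ and $n_0=\lfloor L/(4d)\rfloor$. A given clique consists of isolated nodes with probability at least $e^{-2dn_0}\ge N^{-1/2}$. For two cliques, the joint probability exceeds the product by the factor $(1-w^{out})^{-n_0^2}=1+o(1)$. By Chebyshev's inequality, whp two such cliques exist. The difference of their indicators is an eigenvector of $W$ with eigenvalue $g$, and $\hat\Pi_t$ annihilates it for all $|t|<1$. So Theorem 6(b) fails if $p$ is replaced by $C/\log N$ with $C$ large.

### 4.2. Performance comparison

For equal cliques, the condition of [13, Theorem 3] reads $(k-1)g\ge\sqrt d$. It matches (11) for $k=2$, but for fixed $k\ge3$ it is not sufficient. With uniformly random labels and bounded degree, no algorithm detects the cliques when $g^2/d<2\log(k-1)/(k-1)$ [3], and this bound exceeds $1/(k-1)^2$.

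The harmonic-mean condition is not necessary either. It fails once a single strength $g_a$ is small enough, while (10) still counts the strong cliques.

Condition (11) is the threshold of this spectral method, and we do not claim it as a limit for all algorithms. For identical cliques of bounded degree with $k\le N^{1/2-\varepsilon}$, it matches the low-degree lower bound of [8]. For $k\ge N^{1/2+\varepsilon}$, the same paper shows that other algorithms can go below it.

## 5. CONCLUSION

We proved that the Kesten–Stigum description of the outlying spectrum holds without a rank assumption, from bounded to almost linear degree. This gives a clique-by-clique detectability condition for up to $N^{1-o(1)}$ heterogeneous cliques, and a procedure that attains it without prior information. The result does not cover edge probabilities of constant order or the critical value $\delta=0$. At bounded degree, cliques of size between $\log N$ and $e^{(\log\log N)^3}$ also remain open.
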